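# Quantifying How Pretraining Stabilizes Deep Learning Algorithms: Sharp Rates at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pretrained auto-encoder supplies a Tikhonov matrix for the supervised problem that follows it. Yao *et al.* proved that replacing one of $n$ labeled examples moves the resulting predictor, in the Tikhonov seminorm, by $O(1/n)+O(\sqrt{\Lambda_\varepsilon/n})$, where $\Lambda_\varepsilon$ is the largest reconstruction error. In this article, we determine the stability of this algorithm on i.i.d. samples. We prove that the second term decays as $n^{-3/4}$ in root mean square, rather than $n^{-1/2}$, and that only the mean squared reconstruction error needs to be bounded. We also obtain upper and lower bounds that match up to an absolute constant at every confidence level. The earlier theorem is the case of zero failure probability. Finally, we extend the rate $n^{-3/4}$, in probability, to the nonconvex problem in which all layers are fine-tuned, provided that the penalty has a small random center.**

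***Index Terms*—Algorithmic stability, auto-encoder, fine-tuning, Tikhonov regularization, unsupervised pretraining.**

## I. Introduction

Deep networks are often trained on unlabeled data before they see any labels. The experiments of Erhan *et al.* [2] indicate that this first stage acts as a regularizer. Yao *et al.* [1] explained the effect by identifying the product of the pretrained weight matrices with a Tikhonov matrix. Their main result [1, Theorem 1] bounds the change of the predictor, when one example is replaced, by

$$\frac{L\Lambda_\phi}{\lambda n}+O\Big(\sqrt{\Lambda_\varepsilon/n}\Big).\tag{1}$$

Here $L$ is the Lipschitz constant of the loss, $\lambda$ is the regularization parameter, and $\Lambda_\phi,\Lambda_\varepsilon$ bound the representations and the residuals. Any fixed reconstruction error makes the slow second term dominant.

The general theory of stability does not remove this term. The classical $O(1/n)$ bounds [3], [4] require strong convexity, whereas the Tikhonov matrix of a network with a bottleneck has a kernel. The recent optimal generalization bounds [5]–[7] start from a given stability parameter or from curvature assumptions such as quadratic growth. Stability in probability [8] and in mean square [9] are established notions. For empirical minimizers, stability in probability has been studied over Donsker classes [10], for least squares [11], and over finite classes with ties [12]. In work on pretraining, [13] studies stability through a Taylor expansion of the loss, and [14], [15] bound the downstream risk. To our knowledge, (1) has remained the best bound for this algorithm.

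We prove three results.

1. On i.i.d. samples, the residual term has order $n^{-3/4}$. The algorithm and the first term of (1) are unchanged, and second moments replace the uniform bounds (Theorem 1).
2. The resulting tail bound is optimal in all its parameters (Theorem 2). In particular, the order of (1) cannot be improved for worst-case samples, but it is reached only with probability $O(n^{-1/2})$.
3. When all layers are tuned, a randomly centered penalty gives the rate $n^{-3/4}$ in probability (Theorem 3). The fine-tuning bound in [1, Lemma 2] does not tend to zero with $n$.

Several tools are borrowed. The link between replacing an example and the generalization gap is from [3], [16]. Our estimate of that gap adapts localization for regularized objectives [17] and offset Rademacher averages [18]. The lower bound uses convex interpolation, as in [19], and near ties of a random walk, as in [12]. Stabilizing a nonconvex problem by a random linear term, one coordinate at a time, is an idea from [20], [21].

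Section II fixes the setting. Sections III–V state the results, Section VI proves them, and Section VII concludes.

## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $C$ for absolute constants. The sample $S=(z_1,\dots,z_n)$, with $z_j=(x_j,y_j)$ and $x_j\in\mathbb R^c$, is i.i.d. and independent of pretraining. For $I\subseteq\{1,\dots,n\}$, the sample $S^I$ is obtained by replacing each $z_j$, $j\in I$, with an independent copy $z_j'$. We abbreviate $S^{\{i\}}$ to $S^i$.

### A. Unsupervised Pretraining

Let $W_U=(W_U^{(1)},\dots,W_U^{(K)})$ be the pretrained weights and $\phi$ the activation. Put

$$\Phi_W(x)=\phi\big(W^{(K)}\cdots\phi(W^{(1)}x)\big)\in\mathbb R^d,\qquad \Phi=\Phi_{W_U},\qquad A=W_U^{(K)}\cdots W_U^{(1)}.$$

The residual is $\varepsilon(x)=x-A^\top\Phi(x)$, so that

$$\langle v,x\rangle=\langle Av,\Phi(x)\rangle+\langle v,\varepsilon(x)\rangle.\tag{2}$$

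Theorem 1 uses only (2). It holds for any matrix $A$, any measurable map $\Phi$, and any label space.

### B. Learning the Predictor

Write $\ell_v(z)=\ell(y,\langle v,x\rangle)$, and let $\mathcal R$ and $\mathcal R_S$ be the expected and empirical risks. The algorithm of [1, (10)] returns

$$v_S\in\arg\min_{v\in H}J_S(v),\qquad J_S(v)=\mathcal R_S(v)+\lambda\|Av\|^2.\tag{3}$$

The class $H\subset\mathbb R^c$ is compact and convex, with diameter at most $D$. The loss is integrable, convex in its second argument, and $L$-admissible:

$$|\ell_v(z)-\ell_{v'}(z)|\le L|\langle v-v',x\rangle|\qquad(v,v'\in H).$$

Unconstrained minimization is the case in which $H$ contains the unconstrained minimizers. The diameter is implicit in (1), since [1, (17)] absorbs $\|v_S-v_{S^i}\|$ into $O(\Lambda_\varepsilon)$. Remark 2 shows that (1) needs it.

The vector $Av_S$ is the predictor in the latent space, and we call it the *head*. All minimizers have the same head (Lemma 1), so we take $v_S$ to be the lexicographically smallest one. The quantity bounded by (1) is

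$$\Delta=\|A(v_S-v_{S^i})\|.$$

Our results are expressed through

$$a=\frac{L\Lambda_\phi}{\lambda n},\qquad b=\sqrt{\frac{LD\Lambda_\varepsilon}{\lambda n}},\qquad V=a^2+\frac{2b^2}{\sqrt n}.$$

With explicit constants, (1) reads $\Delta\le a+b$.

## III. Pretraining Stabilizes the Predictor at the Rate $n^{-3/4}$

**Theorem 1.** *Suppose that $\mathbb E\|\Phi(x)\|^2\le\Lambda_\phi^2$ and $\mathbb E\|\varepsilon(x)\|^2\le\Lambda_\varepsilon^2$.*

*(i) For every $I$, we have $\mathbb E\|A(v_S-v_{S^I})\|^2\le|I|\,V$. In particular,*

$$\big(\mathbb E\Delta^2\big)^{1/2}\le\frac{L\Lambda_\phi}{\lambda n}+\sqrt{\frac{2LD\Lambda_\varepsilon}{\lambda}}\;n^{-3/4}.\tag{4}$$

*(ii) The expected generalization gap satisfies*

$$\mathbb E\big[\mathcal R(v_S)-\mathcal R_S(v_S)\big]\le\frac{L^2\Lambda_\phi^2}{\lambda n}+\frac{2LD\Lambda_\varepsilon}{\sqrt n}.\tag{5}$$

*(iii) If moreover $\|\Phi(x)\|\le\Lambda_\phi$ and $\|\varepsilon(x)\|\le\Lambda_\varepsilon$ for all inputs, then $\Delta\le a+b$ for all samples. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

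$$\Delta\le q(\delta):=\min\big\{a+b,\ \sqrt{V/\delta}\big\}.\tag{6}$$

The residual enters (i) and (ii) through its mean square. This is the natural measure for an auto-encoder, whose training criterion does not control the supremum.

The theorem also changes how accurate pretraining has to be. Bound (1) has the order $a$ of perfect reconstruction only when $\Lambda_\varepsilon\lesssim L\Lambda_\phi^2/(\lambda Dn)$. Bound (4) tolerates a residual $\sqrt n$ times larger. For the usual choice $\lambda\asymp n^{-1/2}$ and a fixed residual, (1) gives $n^{-1/4}$. In contrast, (4) gives $n^{-1/2}$, the same order as with no residual.

**Remark 1.** The rate (4) holds for *all* samples if a little weight decay is added. Under the assumptions of (iii), add $\mu\|v-v_0\|^2$ to (3), where $v_0\in H$ and $\mu=L\Lambda_\varepsilon/(D\sqrt n)$. With $U=\|v_S-v_{S^i}\|$, the proof of (iii) gives

$$\lambda\Delta^2+\mu U^2\le \frac Ln(\Lambda_\phi\Delta+\Lambda_\varepsilon U).$$

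Maximizing over $U$ yields $\Delta^2\le a\Delta+b^2/(4\sqrt n)$, so $\Delta\le a+\frac12bn^{-1/4}$. The added term is at most $LD\Lambda_\varepsilon/\sqrt n$, which is within the bound (5). Theorem 1 shows that random sampling achieves the same order without this term.

## IV. The Rate Is Optimal at Every Confidence Level

Bound (6) is obtained from a second moment, so one might expect the true tail to be much lighter. It is not.

**Theorem 2.** *Let $n\ge1$ and $0<\delta\le1/3$. Let $L,D,\lambda,\Lambda_\phi,\Lambda_\varepsilon>0$ satisfy*

$$\lambda\ge\frac{L\max\{\Lambda_\phi,\Lambda_\varepsilon\}}{D\sqrt n}.\tag{7}$$

*For the one-layer ReLU auto-encoder with $A=[I_2\ \ 0]\in\mathbb R^{2\times4}$, there are a distribution, a hinge loss, and a polytope $H$ that satisfy all assumptions of Theorem 1 and for which*

$$\mathbb P\{\Delta\ge q(\delta)/34\}\ge\delta.$$

Condition (7) includes the usual choice of $\lambda$ and all larger ones. The two theorems also determine every moment.

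**Corollary 1.** *Under (7), the supremum of $(\mathbb E\Delta^p)^{1/p}$ over all problems satisfying the assumptions of Theorem 1(iii) is, up to absolute constants,*

$$\sqrt V\quad(1\le p\le2),\qquad\qquad V^{1/p}(a+b)^{1-2/p}\quad(2\le p\le\infty).$$

With the other parameters fixed, the rate is therefore $n^{-3/4}$ for $p\le2$ and $n^{-1/2-1/(2p)}$ for $p\ge2$. The endpoint $p=\infty$ is (1).

The polytope in Theorem 2 is tailored to $n$ and $\delta$. However, both extreme exponents already occur without any constraint.

**Proposition 1.** *Let $A=(1,0)$, $\Phi(x)=(Ax)_+$, $\lambda=1$, and $\ell(y,t)=|y-t|$, and minimize $J_S$ over $\mathbb R^2$. For every large $n$, each of the following holds for some distribution with $\Lambda_\phi=\Lambda_\varepsilon=1$ whose empirical minimizers all lie in $[-1,1]^2$:*

*(i) $\Delta\ge\frac12n^{-3/4}$ with probability at least $1/3$;*

*(ii) $\Delta\ge\sqrt{2/n}$ with positive probability.*

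**Remark 2.** In (ii), multiply the second input coordinate by a small number. Then $\Lambda_\varepsilon$ becomes arbitrarily small, while the heads and the losses of the minimizers are unchanged. Hence the constant in (1) cannot depend only on $L$, $\lambda$, $\Lambda_\phi$, and a bound on the loss.

## V. The Rate Persists When All Layers Are Fine-Tuned

Now let $\theta=(w,W)$ range over

$$\Theta=\big\{(w,W):\ \|w\|\le R,\ \ \max_l\|W^{(l)}-W_U^{(l)}\|_F\le r\big\}\subset\mathbb R^N,$$

where $N$ is the number of parameters. Put $\ell_\theta(z)=\ell(y,\langle w,\Phi_W(x)\rangle)$ and

$$\theta_S=(w_S,W_S)\in\arg\min_{\theta\in\Theta}\ \frac1n\sum_{j=1}^n\ell_\theta(z_j)+\lambda\|w-\xi\|^2.\tag{8}$$

For $\xi=0$ and large $R$, this is the fine-tuning problem [1, (2)].

When $\xi=0$, no vanishing bound holds for every choice of minimizers. To see this, take one ReLU layer with two units, $W_U=0$, $x=1$, $y$ uniform on $\{1,2\}$, $\ell(y,t)=(y-t)_+$, and $r^2\le2\lambda$. For each coordinate vector $e\in\mathbb R^2$, the pair $W=re$, $w=re/(2\lambda)$ is optimal. If $e$ is selected by the parity of $\sum_jy_j$, the head moves by $r/(\sqrt2\lambda)$ with probability $1/2$, for every $n$.

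We therefore center the penalty at a random point, such as the random initialization of the head. Let $\xi$ be uniform on $[-\tau,\tau]^d$, independent of the data, and shared by the runs on $S$ and $S^i$. Assume that, for all inputs and all feasible weights,

$$\|\Phi_W(x)-\Phi_{W'}(x)\|\le G\max_l\|W^{(l)}-W'^{(l)}\|_F.\tag{9}$$

For ReLU networks with $\|x\|\le\Lambda_x$, changing one layer at a time gives $G=K\Lambda_x(r+\max_l\|W_U^{(l)}\|_{\rm op})^{K-1}$.

**Theorem 3.** *Let the loss be integrable, and convex and $L$-Lipschitz in its second argument. Assume (9) and $\mathbb E\|\Phi(x)\|^2\le\Lambda_\phi^2$. Put $b_r=\sqrt{LRGr/(\lambda n)}$. With probability at least $1-\delta$ over the data and $\xi$, all minimizers of (8) satisfy*

$$\|w_S-w_{S^i}\|\le\frac C\delta\sqrt{\frac{dR}{\tau}\ln\frac{2ed}{\delta}}\ \Big(a^2+ab_r+b_r^2\sqrt{N/n}\Big)^{1/2}.$$

For $r\le1$ and the remaining parameters fixed, the bound is $O(n^{-1}+r^{1/4}n^{-3/4})$. The radius $r$ need not shrink, and no assumption on the residual is made. The perturbation may also be very small: the bound tends to zero whenever $\tau n^{3/2}\to\infty$.

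## VI. Proofs

### A. Three Auxiliary Lemmas

**Lemma 1.** *If $F(v)-\lambda\|Av\|^2$ is convex and $v^*$ minimizes $F$ on $H$, then $F(v)-F(v^*)\ge\lambda\|A(v-v^*)\|^2$ for all $v\in H$.*

*Proof.* For $0<t<1$,

$$F(v^*)\le F((1-t)v^*+tv)\le(1-t)F(v^*)+tF(v)-\lambda t(1-t)\|A(v-v^*)\|^2.$$

Rearrange, divide by $t$, and let $t\to0$. ∎

The next lemma is a form of the replacement identity of [3], [16]. It does not require convexity.

**Lemma 2.** *Let $J_S=\mathcal R_S+\Omega$, where $\Omega$ does not depend on $S$. Let $\theta_S$ be a measurable minimizer that does not depend on the order of the sample, and let $\Gamma=\mathbb E[\mathcal R(\theta_S)-\mathcal R_S(\theta_S)]$. Then*

$$\mathbb E\big[J_{S^I}(\theta_S)-\min J_{S^I}\big]=|I|\,\Gamma/n.$$

*Proof.* Since $S^I$ and $S$ have the same law, $\mathbb E\min J_{S^I}=\mathbb EJ_S(\theta_S)$. The left side therefore equals $\frac1n\sum_{j\in I}\mathbb E[\ell_{\theta_S}(z_j')-\ell_{\theta_S}(z_j)]$. By symmetry, each expectation in the sum is $\Gamma$. ∎

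Below, $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

**Lemma 3 (contraction [22]).** *Let $Q,f_j,g_j$ be bounded functions such that $|f_j(\theta)-f_j(\theta')|\le|g_j(\theta)-g_j(\theta')|$ for all $j,\theta,\theta'$. Then*

$$\mathbb E\sup_\theta\Big[Q(\theta)+\sum_j\sigma_jf_j(\theta)\Big]\le\mathbb E\sup_\theta\Big[Q(\theta)+\sum_j\sigma_jg_j(\theta)\Big].$$

### B. Proof of Theorem 1

*Part (ii).* Let $\Gamma$ be the left side of (5). Draw $2n$ i.i.d. examples $z_j^+,z_j^-$, independently of the signs, and realize the training sample as $S=(z_j^{-\sigma_j})_{j\le n}$. Define

$$Y(v)=\frac1n\sum_j\sigma_j\big[\ell_v(z_j^+)-\ell_v(z_j^-)\big],\qquad \bar J(v)=\frac1{2n}\sum_j\big[\ell_v(z_j^+)+\ell_v(z_j^-)\big]+\lambda\|Av\|^2.$$

Then $J_S=\bar J-Y/2$. The unselected examples are independent of $S$, so $\Gamma=\mathbb EY(v_S)$.

Let $\bar v$ minimize $\bar J$ on $H$. It does not depend on the signs, so $\mathbb EY(\bar v)=0$. Applying Lemma 1 to $\bar J$ and to $J_S$, and adding, gives

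$$Z:=Y(v_S)-Y(\bar v)\ge4\lambda\|A(v_S-\bar v)\|^2.$$

Thus $Z\le2Z-4\lambda\|A(v_S-\bar v)\|^2$. Taking expectations,

$$\Gamma\le\mathbb E\sup_{v\in H}\big[2Y(v)-4\lambda\|A(v-\bar v)\|^2\big]\le2(T_++T_-),$$

where

$$T_\pm=\mathbb E\sup_{v\in H}\Big[\pm\frac1n\sum_j\sigma_j\ell_v(z_j^\pm)-\lambda\|A(v-\bar v)\|^2\Big].$$

Fix either sign, and put $g_\phi=\frac Ln\sum_j\sigma_j\Phi(x_j^\pm)$ and $g_\varepsilon=\frac Ln\sum_j\sigma_j\varepsilon(x_j^\pm)$. Conditionally on the $2n$ examples, apply Lemma 3 with $g_j(v)=\frac Ln\langle v-\bar v,x_j^\pm\rangle$. By (2),

$$T_\pm\le\mathbb E\sup_{w\in\mathbb R^d}\big[\langle w,g_\phi\rangle-\lambda\|w\|^2\big]+\mathbb E\sup_{v\in H}\langle v-\bar v,g_\varepsilon\rangle.$$

The first term equals $\mathbb E\|g_\phi\|^2/(4\lambda)\le L^2\Lambda_\phi^2/(4\lambda n)$. Since $g_\varepsilon$ is conditionally symmetric, the second equals

$$\tfrac12\,\mathbb E\sup_{v,v'\in H}\langle v-v',g_\varepsilon\rangle\le\frac D2\,\mathbb E\|g_\varepsilon\|\le\frac{LD\Lambda_\varepsilon}{2\sqrt n}.$$

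This proves (5), which says that $\Gamma\le\lambda nV$.

*Part (i).* Lemmas 1 and 2 give

$$\lambda\,\mathbb E\|A(v_S-v_{S^I})\|^2\le\mathbb E\big[J_{S^I}(v_S)-\min J_{S^I}\big]=|I|\,\Gamma/n\le\lambda|I|V.$$

*Part (iii).* The deterministic bound is the argument of [1] with its constants retained. Apply Lemma 1 to $J_S$ and to $J_{S^i}$, and add. The common examples and the penalty cancel, so by (2),

$$2\lambda\Delta^2\le\frac Ln\big(|\langle v_S-v_{S^i},x_i\rangle|+|\langle v_S-v_{S^i},x_i'\rangle|\big)\le\frac{2L}n(\Lambda_\phi\Delta+D\Lambda_\varepsilon).$$

Hence $\Delta^2\le a\Delta+b^2$, and $\Delta\le a+b$. Part (i) and Markov's inequality now give (6). ∎

### C. Proof of Theorem 2

We build a polytope whose optimal vertex is determined by the sum of the labels. The head will jump once in every $m$ steps of this sum, where

$$m=\lfloor1/(3\delta)\rfloor\ge1/(6\delta).$$

Note that (7) implies $a\sqrt n\le D$ and $b\le D$.

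*Step 1: The data.* Let $y$ be a uniform sign, and set

$$x=\Big(\frac{\Lambda_\phi}4,\ 0,\ \frac{\Lambda_\varepsilon}2,\ -\frac{y\Lambda_\varepsilon}2\Big),\qquad\ell(y,t)=L\big(D(\Lambda_\phi+\Lambda_\varepsilon)-yt\big)_+.$$

Then $\Phi(x)=(\Lambda_\phi/4,0)$ and $\|\varepsilon(x)\|\le\Lambda_\varepsilon$. We will choose $H$ inside the cube $[-D/4,D/4]^4$. This cube has diameter $D$, and the loss is affine and bounded on it.

Use the coordinates

$$w=(v_1,v_2)=Av,\qquad u=\frac{b^2v_3}{2D},\qquad h=\frac{nb^2v_4}{2D}.$$

The cube becomes

$$|w_1|,|w_2|\le D/4,\qquad|u|\le b^2/8,\qquad|h|\le nb^2/8.\tag{10}$$

Put $t=\frac12\sum_jy_j$ and $a_0=a/4$. Up to an additive constant, $J_S/\lambda$ equals

$$F_t(w,u,h)=-2t(a_0w_1+u)+h+\|w\|^2.$$

*Step 2: The jump locations.* Let $\mathcal T=\{t\in\mathbb Z+n/2:|t|\le\sqrt n\}$, and let $t'$ be the value of $t$ for $S^i$. Chebyshev's inequality gives

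$$\mathbb P\Big\{\Big|\tfrac12\sum_{j\ne i}y_j\Big|>\sqrt n-\tfrac12\Big\}\le\frac{n-1}{(2\sqrt n-1)^2}\le\frac13.$$

Independently, $y_i\ne y_i'$ with probability $1/2$. Hence the event $E=\{t,t'\in\mathcal T,\ |t-t'|=1\}$ has probability at least $1/3$.

For $o\in\{0,\dots,m-1\}$, put $\nu_t=\lfloor(t+o)/m\rfloor$, so that $|\nu_t-t/m|\le1$. On $E$, exactly one value of $o$ gives $\nu_t\ne\nu_{t'}$. We can therefore fix $o$ such that

$$\mathbb P\big(E\cap\{\nu_t\ne\nu_{t'}\}\big)\ge\frac1{3m}\ge\delta.\tag{11}$$

*Step 3: The polytope.* Let $\chi_t\in\{0,1\}$ be the parity of $\nu_t$, and for $t\in\mathcal T$ put

$$\omega_t=\sum_{j\in\mathcal T,\ j<t}(2j+1)(\nu_{j+1}-\nu_j).$$

This sum has at most $2\sqrt n$ terms, each of size at most $2\sqrt n$, so $|\omega_t|\le4n$. Take parameters satisfying

$$0\le\alpha\le a_0,\qquad0\le\beta\le b/8,\qquad0\le\gamma-\alpha^2\le\beta^2.\tag{12}$$

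Let $H$ be the convex hull of the points $v^t=(w^t,u^t,h^t)$, $t\in\mathcal T$, where

$$w^t=(\alpha t,\beta\chi_t),\qquad u^t=(\gamma-a_0\alpha)t+\beta^2\nu_t,\qquad h^t=\gamma t^2+\beta^2\omega_t-\|w^t\|^2.$$

By (12), we have $|w_1^t|\le a_0\sqrt n\le D/4$, $|w_2^t|\le D/8$, and $|h^t|\le6n\beta^2\le nb^2/8$. In (10), only the condition on $u^t$ remains to be checked.

For $s,t\in\mathcal T$, substitution gives

$$F_t(v^s)-F_t(v^t)=\gamma(s-t)^2+\beta^2\big[\omega_s-\omega_t-2t(\nu_s-\nu_t)\big].$$

The bracket equals $\sum_j|2(j-t)+1|\,(\nu_{j+1}-\nu_j)$, summed over $\min(s,t)\le j<\max(s,t)$. Since $j-t$ is an integer, this is at least $|\nu_s-\nu_t|\ge(\chi_s-\chi_t)^2$. Therefore

$$F_t(v^s)-F_t(v^t)\ge\|w^s-w^t\|^2.$$

The left side also equals $\langle\nabla F_t(v^t),v^s-v^t\rangle+\|w^s-w^t\|^2$. So $\langle\nabla F_t(v^t),v^s-v^t\rangle\ge0$ for every $s$, and $v^t$ minimizes $F_t$ on $H$.

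The head is unique by Lemma 1. Hence $\Delta\ge\alpha$ on $E$, and $\Delta\ge\beta$ on the event in (11).

*Step 4: The parameters.* Each of the following choices satisfies (10) and (12).

1. Take $\alpha=a_0$, $\gamma=a_0^2$, and $\beta=0$. Then $u^t=0$.
2. Take $\alpha=\gamma=0$ and $\beta^2=\frac{b^2}{64}\min\{1,m/\sqrt n\}$. Then $|u^t|\le\beta^2(1+\sqrt n/m)\le b^2/32$.
3. Take $\beta^2=\frac1{64}\min\{b^2,ma^2\}$, $\gamma=\beta^2/m$, and $\alpha=2\gamma/a_0$. Since $\gamma\le a_0^2/4$, we have $\alpha\le a_0/2$ and $\alpha^2\le\gamma\le\beta^2$. Moreover, $|u^t|=\beta^2|\nu_t-t/m|\le b^2/64$.

If $a\ge b$, the first choice gives $\Delta\ge a/4\ge q(\delta)/8$ with probability at least $1/3\ge\delta$.

If $a<b$, use whichever of the other two choices has the larger $\beta$. Then

$$64\beta^2=\min\Big\{b^2,\ m\max\Big(a^2,\frac{b^2}{\sqrt n}\Big)\Big\}\ge\min\Big\{\frac{(a+b)^2}4,\ \frac V{18\delta}\Big\}\ge\frac{q(\delta)^2}{18}.$$

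Since $64\cdot18<34^2$, the theorem follows from (11). ∎

### D. Proof of Corollary 1

The upper bounds follow from $\mathbb E\Delta^2\le V$ and $\Delta\le a+b$. For the lower bounds, note that $V\le2(a+b)^2$.

If $p\le2$, apply Theorem 2 with $\delta=1/3$, for which $q(\delta)^2\ge V/2$. If $p\ge2$, take $\delta=V/(6(a+b)^2)\le1/3$. Then $q(\delta)=a+b$, and $(\mathbb E\Delta^p)^{1/p}\ge\delta^{1/p}(a+b)/34$. ∎

### E. Proof of Proposition 1

Fix $\kappa\in(0,1]$. Let $(x,y)$ equal $((1,-\kappa),0)$ with probability $1/2$, and $((0,1),\pm1)$ with probability $1/4$ each. Let $n_0,n_+,n_-$ count the three types, and put $T=n_+-n_-$. For $v=(w,u)$,

$$nJ_S(v)=n_0|w-\kappa u|+n_+|1-u|+n_-|1+u|+nw^2.$$

If $|u|>1$, dividing $v$ by $|u|$ strictly decreases this expression. If $|u|\le1<|w|$, so does replacing $w$ by its sign. Thus all minimizers lie in $[-1,1]^2$.

Suppose that

$$|T|\le\min\{\kappa n_0,\ 2n\kappa^2\}.\tag{13}$$

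Then $n_0|w-\kappa u|\ge(T/\kappa)(\kappa u-w)$, and hence

$$nJ_S(v)\ge n_++n_--Tw/\kappa+nw^2.$$

The right side is minimized only at $w=T/(2n\kappa)$. Equality holds there for $u=w/\kappa$, which lies in $[-1,1]$ by (13). So the head is $T/(2n\kappa)$.

For (i), take $\kappa=n^{-1/4}$. Since $\operatorname{Var}T=n/2$ and $n_0/n\to1/2$ in probability, (13) fails with probability at most $1/8+o(1)$ for each of $S$ and $S^i$. The replacement changes $T$ with probability $5/8$. Thus $\Delta\ge\frac12n^{-3/4}$ with probability at least $3/8-o(1)$.

For (ii), take $\kappa=(2n)^{-1/2}$ and $n\ge4$. Neighboring samples with $n_0=n-1$ and $T=\pm1$ satisfy (13), and they give $\Delta=\sqrt{2/n}$. ∎

### F. Proof of Theorem 3

The random center provides a substitute for Lemma 1.

**Lemma 4.** *Let $F$ be continuous on $\Theta$, and let $\psi(\xi)=\max_{\theta\in\Theta}\{\langle\xi,w\rangle-F(\theta)\}$. With probability at least $1-\delta$ over $\xi$, every maximizer $(w^*,W^*)$ and every $\theta=(w,W)\in\Theta$ satisfy*

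$$\|w-w^*\|^2\le\frac{24dR}{\tau\delta}\ln\Big(\frac{ed}\delta\Big)\,g(\theta),\qquad g(\theta):=\psi(\xi)-\langle\xi,w\rangle+F(\theta).$$

*Proof.* Fix all coordinates of $\xi$ except $t=\xi_k$. As a function of $t\in\mathbb R$, $\psi$ is convex and $R$-Lipschitz. Its second derivative is therefore a measure $\nu$ of mass at most $2R$. Put

$$M_k=\sup_{h>0}\nu([t-h,t+h])/h.$$

The Hardy–Littlewood inequality on the line states that $\sup_h\nu([t-h,t+h])/(2h)$ exceeds $u$ on a set of length at most $2\nu(\mathbb R)/u$. Hence $\mathbb P\{M_k>u\}\le c_0/u$, where $c_0=4R/\tau$.

If $M_k<\infty$, then $\psi$ is differentiable at $t$, and its derivative is the subgradient $w_k^*$. For all real $h$,

$$\psi(t)-g(\theta)+hw_k\le\psi(t+h)\le\psi(t)+hw_k^*+M_kh^2/2.$$

Optimizing over $h$ gives $(w_k-w_k^*)^2\le2M_kg(\theta)$. Thus $\|w-w^*\|^2\le2g(\theta)\sum_kM_k$ almost surely.

For $u\ge c_0$,

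$$\mathbb P\Big\{\sum_kM_k>u\Big\}\le\frac1u\sum_k\mathbb E\min\{M_k,u\}\le\frac{dc_0}u\Big(1+\ln\frac u{c_0}\Big).$$

This is at most $\delta$ for $u=3c_0(d/\delta)\ln(ed/\delta)$. ∎

We now prove the theorem. Let $J_S$ denote the objective in (8), and put $\rho=LRGr=\lambda nb_r^2$.

*Step 1: Reduction to the generalization gap.* Minimizing $J_S$ is the maximization in Lemma 4 with $F=\mathcal R_S/(2\lambda)+\|w\|^2/2$, and in that case $g=(J_S-\min J_S)/(2\lambda)$. In particular, the head is almost surely unique. We may therefore take $\theta_S$ to be the lexicographically smallest minimizer.

Let $\Gamma$ be its expected generalization gap, averaged also over $\xi$. Apply Lemma 2 conditionally on $\xi$, and then Markov's inequality. With probability at least $1-\delta/2$,

$$J_{S^i}(\theta_S)-\min J_{S^i}\le\frac{2\Gamma}{n\delta}.$$

Next apply Lemma 4 conditionally on $S^i$, with failure probability $\delta/2$. Its conclusion holds for all $\theta$ at once, and so for $\theta_S$. With probability at least $1-\delta$,

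$$\|w_S-w_{S^i}\|^2\le\frac{48dR}{\tau\delta^2}\ln\Big(\frac{2ed}\delta\Big)\frac\Gamma{\lambda n}.\tag{14}$$

It remains to bound $\Gamma$. We do so for each fixed $\xi$.

*Step 2: Localization of the head.* Let $w_S^0$ minimize $J_S(w,W_U)$ over $\|w\|\le R$. By (9),

$$J_S(w_S,W_U)\le J_S(w_S,W_S)+\rho\le J_S(w_S^0,W_U)+\rho.$$

Lemma 1 with $A=I$ gives $\|w_S-w_S^0\|\le\sqrt{\rho/\lambda}$.

In the variable $w-\xi$, the problem defining $w_S^0$ has the form (3), with inputs $\Phi(x)$, $A=I$, and zero residual. Here the shift $\langle\xi,\Phi(x)\rangle$ is treated as part of the label. Theorem 1(i) with $|I|=n$ bounds the mean squared distance between two independent copies of $w_S^0$ by $na^2$. With $\bar w=\mathbb Ew_S^0$, we obtain

$$\big(\mathbb E\|w_S-\bar w\|^2\big)^{1/2}\le\zeta:=a\sqrt{n/2}+\sqrt{\rho/\lambda}.$$

*Step 3: The gap.* Put $f_\theta(x)=\langle w,\Phi_W(x)-\Phi(x)\rangle$. For any $\mu>0$, symmetrization and Lemma 3 give

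$$\begin{aligned}
\Gamma&\le2\mu\zeta^2+\mathbb E\sup_\theta\big[\mathcal R(\theta)-\mathcal R_S(\theta)-2\mu\|w-\bar w\|^2\big]\\
&\le2\mu\zeta^2+2\,\mathbb E\sup_\theta\Big[\frac Ln\sum_j\sigma_j\big(\langle w-\bar w,\Phi(x_j)\rangle+f_\theta(x_j)\big)-\mu\|w-\bar w\|^2\Big]\\
&\le2\mu\zeta^2+\frac{L^2\Lambda_\phi^2}{2\mu n}+2L\,\mathbb E\sup_\theta\frac1n\sum_j\sigma_jf_\theta(x_j).
\end{aligned}$$

The last term vanishes if $r=0$. Otherwise, $\Theta$ is a unit ball for the norm $\max\{\|w\|/R,\max_l\|W^{(l)}\|_F/r\}$ on $\mathbb R^N$. For $u\le1$, it therefore has a $u$-net of size at most $(3/u)^N$. By (9), the map $\theta\mapsto f_\theta$ is $2RGr$-Lipschitz into the supremum norm, and $|f_\theta|\le RGr$. Dudley's entropy integral [23, Cor. 2.2.8] then bounds the last term by

$$\frac{C\rho}{\sqrt n}\int_0^1\sqrt{N\ln(3/u)}\,du\le C\rho\sqrt{N/n}.$$

Optimizing over $\mu$ gives $\Gamma\le2L\Lambda_\phi\zeta/\sqrt n+C\rho\sqrt{N/n}$. Equivalently,

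$$\frac\Gamma{\lambda n}\le\sqrt2\,a^2+2ab_r+Cb_r^2\sqrt{N/n}.$$

Substituting this into (14) proves the theorem. ∎

## VII. Conclusion

We have determined how reconstruction error affects the stability of the predictor learned after pretraining. On i.i.d. samples its contribution has order $n^{-3/4}$, and the resulting bounds on quantiles and moments are optimal up to absolute constants. With a randomly centered penalty, the same rate holds in probability when all layers are tuned.

The lower-bound instances depend on $n$, so a fixed distribution may allow faster rates. Theorem 3 concerns global minimizers, and we do not claim that its bound is optimal.
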